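# Cardinality Repairs for Causal Effects over Joins: A Dichotomy with Self-Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a causal claim can be measured by the fewest records whose deletion moves the estimated effect into a target range. Gabbay et al. introduced this problem, CaRET, for a single table and left its multi-table version open. When the analysis runs on a join, one deleted record can remove many units, and deletions interact.

We determine the complexity of CaRET for every connected join query, including cyclic queries and self-joins, under SQL bag semantics and with some tuples marked as undeletable. If the query has no *inversion*, a decidable condition on the query alone, an optimal repair can be found in polynomial time. Otherwise it is NP-hard to decide whether *any* deletion overturns a positive effect, even with one binary confounder and three outcome values. The problem then admits no approximation ratio, and it is W[1]-hard in the repair size. We also classify self-join-free queries under functional dependencies, and sign changes when the confounder has an unbounded domain.

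## 1 Introduction

Causal analyses often run on a table assembled by joins. The treatment may be recorded with a doctor, the outcome with a visit, and the confounders with a patient. Errors occur in these source records, and a wrong doctor record affects every visit to that doctor. An audit that deletes rows of the joined table misses this dependence.

Gabbay et al. [1] formalized *cardinality repair for causal effect targeting* (CaRET) on one table. They proved it NP-complete by encoding Subset-Sum in large outcome values, and they developed heuristics. They singled out multi-table data as an important open direction, and also raised parameterized complexity and the joint repair of several effects. We address the question: **For which join queries can the robustness of a causal claim be computed efficiently?**

**Example 1.1 (Peer effects).** The query Member(g,x), Member(g,y) pairs people in the same group, to relate one person's treatment to another's outcome. Our algorithm finds optimal repairs for it in polynomial time. The same holds for School(s), Class(s,c), Student(s,c,p).

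**Example 1.2 (Visits and networks).** For Patient(x), Visit(x,y), Doctor(y), the repair size cannot be approximated at all unless P = NP. The same holds for the two-step exposure query Follows(x,y), Follows(y,z). That query has the same shape as the peer query and differs only in which columns are joined.

We make three contributions.

- **A dichotomy (Section 4).** One condition separates exact polynomial-time repair from inapproximability and W[1]-hardness. It does not depend on which tables hold the treatment, outcome and confounders. Two further dichotomies treat keys and large confounder domains.
- **An exact algorithm (Section 5).** On the tractable side we compute a polynomial-size list of deletions containing an optimal repair for every target. It covers adjustment, regression, inverse propensity weighting (IPW), and any fixed number of effects at once.
- **A hardness technique for self-joins (Appendix A).** Self-joins create unintended matches, which obstruct the usual gadget reductions. We start from a database containing *every* possible match and expand the join size around it. The second-order term involves only pairs of atoms, and it already encodes a biclique problem.

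## 2 Related Work

**Robustness to deletions.** Broderick et al. [2] proposed worst-case data dropping as a robustness measure. Algorithms and certificates for regression on one table appear in [3, 4, 5]. Salimi et al. [6] define causal effects over relational data but do not study repairs.

**Deletion propagation.** Resilience asks for the fewest deletions that make a Boolean query false. It is classified for self-join-free queries [7] and for special classes with self-joins, such as queries over one binary relation [8]. The closest aggregate problem is that of Hu et al. [9], who classify the removal of at least a given number of answers, again without self-joins. These objectives are monotone under deletion, whereas a causal effect is not.

**Probabilistic databases.** Inversions were introduced by Dalvi and Suciu [10]. Jha and Suciu [11] showed that inversion-freeness characterizes the Boolean queries with small ordered decision diagrams. Our definition adapts theirs, and our algorithm is a counting version of their tuple ordering. Their lower bounds concern minimized Boolean queries and do not give ours. For instance, Visit(x,y), Visit(x′,y), Visit(x′,y′) is equivalent to one atom as a Boolean query, yet it is hard here. The classifications of answer counts in [12, 13] assume no self-joins.

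## 3 Background on Causal Inference over Joins

**Joins.** Each relation has *join columns* and *payload columns*. The *fact* of a tuple is its relation name together with its values in the join columns. Several tuples may have the same fact, as in a many-to-many join.

A *join query* $Q$ is a list of $m$ atoms $R(x_1,\dots,x_r)$, $r\ge1$, whose arguments are variables. Variables and relation names may repeat. We assume that $Q$ is *connected*: any two atoms are linked by a chain of shared variables.

A *match*, or *unit*, consists of an assignment $h$ of constants to the variables and, for each atom $\alpha$, a tuple $e_\alpha$ whose fact is $h(\alpha)$. This is SQL semantics. The binary treatment $T$, the outcome $O$ and the confounders $\mathbf Z$ are distinct payload columns, each read from a designated atom.

**Average treatment effect.** Let $n_z$ be the number of units with $\mathbf Z=z$. Let $\tau_z$ be the mean outcome of the treated units in this stratum minus that of the controls. The adjustment formula, Eq. (2) of [1], is

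$$
ATE_D=\frac{\sum_z n_z\tau_z}{\sum_z n_z}. \tag{1}
$$

It is defined when some unit exists and every nonempty stratum contains both arms.

Unless stated otherwise, $\mathbf Z$ has a fixed finite domain of size at least two, and outcomes are integers written in unary. Some restriction on outcomes is necessary, since binary-coded outcomes make even one table hard [1].

**Other estimators.** A *statistic* is a sum over all units of $\prod_\alpha\varphi_\alpha(e_\alpha)$, where each $\varphi_\alpha$ is an efficiently computable, polynomially bounded integer function. Formula (1) is a function of a fixed number of statistics, namely the counts and outcome sums for each value of $(T,\mathbf Z)$. So are linear regression and IPW, with their models refitted after deletion.

## 4 Problem Formulation

As is standard [14], each tuple is marked *endogenous* (deletable) or *exogenous* (trusted). The query is fixed, and complexity is measured in the size of the data.

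**Problem 1 (CaRET($Q$)).** Given a database $D$ and a target interval, find a smallest set $\Gamma$ of endogenous tuples such that $ATE_{D\setminus\Gamma}$ is defined and lies in the interval, or report that none exists.

Any such set, smallest or not, is a *repair*. The decision version asks for a repair of size at most $k$.

**Definition 4.1 (Inversion).** Facts $f,g$ *meet in* a set $U$ of constants if there are two different atoms $\alpha,\beta$ in the list $Q$ and an assignment $h$ with

$$h(\alpha)=f,\qquad h(\beta)=g,\qquad U=h(\mathrm{var}(\alpha)\cap\mathrm{var}(\beta)).$$

An *inversion* consists of constants $u\ne v$ and facts $f_0,\dots,f_{t+1}$, $t\ge1$, where each $f_p$ meets $f_{p+1}$ in a set $U_p$ such that:

- $U_0$ contains $u$ but not $v$;
- $U_p$ contains both $u$ and $v$ for $0<p<t$;
- $U_t$ contains $v$ but not $u$.

The facts here are arbitrary, so this is a property of $Q$. Replacing all other constants by one constant $*$ preserves an inversion. Hence a finite search decides whether one exists. The network query of Example 1.2 has the inversion Follows($*$,u), Follows(u,v), Follows(v,$*$).

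**Theorem 4.2 (Dichotomy).** *Let $Q$ be a connected join query.*

1. *If $Q$ has no inversion, CaRET($Q$) is solvable in polynomial time.*
2. *If $Q$ has an inversion, CaRET($Q$) is NP-complete. Moreover, on instances with outcomes in $\{0,1,2\}$, one binary confounder, $ATE_D>0$ and target $ATE\le0$:*
   - *(a) it is NP-hard to decide whether any repair exists;*
   - *(b) it is W[1]-hard, with parameter $k$, to distinguish instances with a repair of size at most $k$ from instances with no repair.*

With one binary confounder, the unpenalized logistic propensity model is saturated, so IPW equals (1). Part 2 therefore applies to it verbatim. With two-sided targets the same frontier holds more widely.

**Proposition 4.3.** *Suppose an estimator is a function of a fixed number of statistics and equals the difference in means when $\mathbf Z$ is constant. If $Q$ has no inversion, an optimal repair can be found in polynomial time with polynomially many evaluations of the estimator. Otherwise (a) and (b) hold for two-sided targets, with binary outcomes and constant $\mathbf Z$.*

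**Keys.** Suppose each relation obeys fixed functional dependencies, with nonempty left sides, on its join columns. They induce dependencies among the variables. Let $\mathrm{cl}(\alpha)$ be the closure of $\mathrm{var}(\alpha)$ under these. Following [15], let $Q^+$ extend each atom $\alpha$ to $\mathrm{cl}(\alpha)$. A query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

**Theorem 4.4.** *Let $Q$ be connected and self-join-free. On databases obeying the dependencies, CaRET($Q$) is solvable in polynomial time if $Q^+$ is hierarchical. Otherwise statement (a) holds, even when no two tuples share a fact.*

Thus a chain of foreign keys is tractable, while a fact table with two independent dimension tables is not.

**Large confounder domains.** If the number of strata is unbounded, one join already causes hardness.

**Theorem 4.5.** *Let $Q$ be connected, and let the confounder's domain be part of the input. For the target $ATE\le0$, CaRET($Q$) is solvable in polynomial time if $Q$ has one atom. Otherwise it is NP-hard to decide whether any repair exists.*

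## 5 An Exact Repair Algorithm

Throughout this section $Q$ has no inversion. We first order the tuples so that all joins between a prefix and the remaining suffix pass through boundedly many constants.

**Lemma 5.1.** *In polynomial time, the tuples can be ordered $e_1,\dots,e_M$ so that the following holds. If $a\le i<b$ and the facts of $e_a,e_b$ meet in $U$, then every constant of $U$ occurs in the fact of $e_i$.*

*Proof.* Let $u,v$ be distinct constants of a fact $f$. Write $u\succ_f v$ if there is a sequence of meeting facts starting at $f$ whose last meeting set contains $u$ but not $v$, and whose earlier meeting sets contain both.

This relation is asymmetric, since sequences for $u\succ_f v$ and $v\succ_f u$ combine into an inversion.

Suppose $u\succ_f v$, and let $w$ be a third constant of $f$. Take the first meeting set in the sequence that does not contain all of $u,v,w$. It contains $u$. If it omits $w$, then $u\succ_f w$. Otherwise it contains $w$ and omits $v$, so $w\succ_f v$.

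Hence $\succ_f$ is a strict weak order. Let $\mathrm{key}(f)$ list its incomparability classes from top to bottom. The order depends only on the relation name and equality pattern of $f$, so it can be tabulated for fixed $Q$.

Let $f,g$ meet in $U$. Every constant in $U$ is $\succ_f$ every constant of $f$ outside $U$, and likewise for $g$. The orders $\succ_f$ and $\succ_g$ agree on $U$, because this meeting can be prepended to a witnessing sequence. So the two keys have a common prefix whose union is $U$.

Sort the tuples lexicographically by key. The keys with a given prefix form an interval, which proves the lemma. ∎

**Signatures.** For a set $A$ of atoms, let $\partial A$ be the set of variables occurring both in $A$ and in its complement $\bar A$. Given a statistic, a set $D'$ of tuples and an assignment $\eta$ of $\partial A$, define

$$\mathrm{val}(D',A,\eta)=\sum\ \prod_{\alpha\in A}\varphi_\alpha(e_\alpha),$$

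where the sum is over the matches of $A$ in $D'$ that extend $\eta$. The empty set of atoms has one match.

The *$i$-signature* of $\Gamma\subseteq\{e_1,\dots,e_i\}$ lists these numbers for $D'=\{e_1,\dots,e_i\}\setminus\Gamma$. It has an entry for each statistic, each $A$, and each $\eta$ with values in the fact of $e_i$.

**Algorithm 1.**

1. Order the tuples by Lemma 5.1, and set $\mathcal L_0=\{\emptyset\}$.
2. For $i=1,\dots,M$, collect each $\Gamma\in\mathcal L_{i-1}$ and, if $e_i$ is endogenous, also $\Gamma\cup\{e_i\}$. Let $\mathcal L_i$ retain one smallest set for each $i$-signature.
3. Return a smallest repair in $\mathcal L_M$, if there is one.

*Proof of Theorem 4.2(1) and the algorithmic part of Proposition 4.3.* A signature has a constant number of polynomially bounded integer entries, and it can be computed by enumerating matches. So the algorithm runs in polynomial time.

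Let $D'\subseteq\{e_1,\dots,e_i\}$ and $D''\subseteq\{e_{i+1},\dots,e_M\}$. Classify the matches in $D'\cup D''$ by the set $A$ of atoms mapped into $D'$. By Lemma 5.1, the variables of $\partial A$ take values in the fact of $e_i$. Each statistic therefore equals

$$\sum_{A,\eta}\mathrm{val}(D',A,\eta)\,\mathrm{val}(D'',\bar A,\eta),$$

with $\eta$ ranging as in the signature. Two prefixes with the same signature thus give the same statistics under every continuation.

Start from any deletion set. For $i=1,\dots,M$, replace its part in $\{e_1,\dots,e_i\}$ by the retained representative. Each step preserves all statistics and does not increase the size. The final set belongs to $\mathcal L_M$. ∎

The list $\mathcal L_M$ does not depend on the target. Tracking the statistics of a fixed number of effects repairs them jointly and optimally.

## 6 Conclusion & Future Work

Inversions mark the boundary of efficient causal repair over joins. Without one, repairs can be computed exactly. With one, neither approximation nor a small repair size helps.

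The result has limits. The exponent of Algorithm 1 depends on the query and the number of statistics, and we have not evaluated it experimentally. The hard instances have inverse-polynomial effect sizes and use exogenous tuples. Those for Theorem 4.2 also use tuples that share a fact. We do not classify the variants in which every tuple is deletable, keys are combined with self-joins, or linear regression is given a one-sided target.

## Appendix A: Proofs

We reduce from three known problems.

- Deciding whether a bipartite graph contains $K_{k,k}$ is NP-complete [16].
- Exact Cover by 3-Sets is NP-complete [16].
- Deciding whether a $k$-colored graph has a clique with one vertex of each color is W[1]-hard in $k$ [17].

### A.1 From join sizes to causal effects

We can add a single exogenous unit with any values of $T,O,\mathbf Z$. Take a fresh constant $w$ and add one tuple with fact $R(w,\dots,w)$ to each relation. Since $Q$ is connected, this creates exactly one match.

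**Lemma A.1.** *Given a database and integers $0\le c^-\le c^+$ in unary, we can set the payloads and add exogenous units so that, after any deletion, $ATE\le0$ if and only if the number $c$ of surviving original matches lies in $[c^-,c^+]$.*

*Proof.* Give all original matches $T=O=Z=1$. Add to this stratum one treated unit with outcome 2, and $q=(c^-+1)(c^++1)$ controls with outcome 0. Then

$$
n_1\tau_1=(c+1+q)\,\frac{c+2}{c+1}
=\frac{(c-c^-)(c-c^+)}{c+1}+(c^-+2)(c^++2). \tag{2}
$$

Add a stratum $Z=0$ with $(c^-+2)(c^++2)$ units. One is treated with outcome 0, and the rest are controls with outcome 1. Then $\tau_0=-1$, which cancels the constant in (2). ∎

Alternatively, add only one treated unit and one control, both with $O=0$ and $Z=1$. The difference in means is then $c/(c+1)$. This is strictly increasing in $c$, so a two-sided target of positive width expresses $c\in[c^-,c^+]$. With this replacement, the reductions below prove the hardness part of Proposition 4.3.

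### A.2 The quadratic form of an inversion

Call a fact over $\{u,v,*\}$ a *template*. Choose an inversion $f_0,\dots,f_{t+1}$ of templates with $t$ minimum. If $f_1$ meets itself in a set containing $u$ but not $v$, take $f_0=f_1$. Symmetrically, take $f_{t+1}=f_t$ whenever possible. Each of $f_1,\dots,f_t$ contains both $u$ and $v$, and by minimality they are distinct.

Let $G=(I,J,E)$ be a bipartite graph. We use the following distinct constants:

- *left constants:* the vertices of $I$, a private constant $i_j$ for each $j\in J$, and a spare constant $\bar\imath$;
- *right constants:* the vertices of $J$, a private constant $j_i$ for each $i\in I$, and a spare constant $\bar\jmath$;
- the constant $*$.

Let $n$ be their number. For a template $g$, a left constant $i$ and a right constant $j$, let $g(i,j)$ replace $u$ by $i$ and $v$ by $j$.

Endogenous tuples will have facts in $t+2$ disjoint *classes*:

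- class $0$: the facts $f_0(i,j_i)$ for $i\in I$;
- class $p$, for $1\le p\le t$: the facts $f_p(i,j)$ for $(i,j)\in E$;
- class $t+1$: the facts $f_{t+1}(i_j,j)$ for $j\in J$.

Each fact of class $p$ has $\kappa_p$ endogenous tuples, where the *capacities* $\kappa_p$ are chosen later. A deletion is an integer vector $x$ with entries $x_0(i)$, $x_p(i,j)$, $x_{t+1}(j)$, each between 0 and its capacity. Let $X_p$ be the total of class $p$, and put

$$\rho(i)=\sum_jx_1(i,j),\qquad \sigma(j)=\sum_ix_t(i,j).$$

For vectors $z,z'$ indexed by all facts over the $n$ constants, define

$$B(z,z')=\sum_{\alpha\ne\beta}\ \sum_h z(h(\alpha))\,z'(h(\beta)),\qquad H(z)=\tfrac12B(z,z).$$

The sums range over ordered pairs of atoms and over all assignments to these constants. We identify a fact with its indicator vector.

For templates $g,g'$ there are integers $0\le w_S(g,g')\le n^{O(1)}$, $S\subseteq\{u,v\}$, such that

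$$
B\big(g(i,j),g'(i',j')\big)=w_\emptyset+w_u[i=i']+w_v[j=j']+w_{uv}[i=i'][j=j']. \tag{3}
$$

To see this, fix $(\alpha,\beta)$. An assignment sends these atoms to the two instantiated facts exactly when:

- some assignment sends them to $g$ and $g'$;
- $i=i'$, if a shared variable then has value $u$; and
- $j=j'$, if a shared variable then has value $v$.

The variables outside $\alpha,\beta$ contribute a fixed power of $n$. In particular, $w_S(g,g')>0$ exactly when $g,g'$ meet in a set $U$ with $U\cap\{u,v\}=S$.

The inversion therefore gives

$$w_u(f_0,f_1)>0,\qquad w_{uv}(f_p,f_{p+1})>0\ \ (1\le p<t),\qquad w_v(f_t,f_{t+1})>0. \tag{4}$$

For every template $g$ and all $1\le p,q\le t$, we also have

$$w_u(g,f_p)=0\ \ (p>1),\qquad w_v(g,f_p)=0\ \ (p<t),\qquad w_{uv}(f_p,f_q)=0\ \ (|p-q|>1), \tag{5}$$

since any violation gives a shorter inversion.

For an edge $e=(i,j)$, write $x_0(e)=x_0(i)$ and $x_{t+1}(e)=x_{t+1}(j)$. Let $M_p=\sum_{e\in E}x_p(e)x_{p+1}(e)$, and let $S_p$ be the sum of the squared entries of class $p$. Substituting (3)–(5) yields

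$$
H(x)=H_0(X_0,\dots,X_{t+1})+\sum_{p=0}^{t}a_pM_p+\sum_{p=0}^{t+1}b_pS_p+b_\rho\sum_i\rho(i)^2+b_\sigma\sum_j\sigma(j)^2. \tag{6}
$$

Here $H_0$ collects the $w_\emptyset$ terms. All coefficients are nonnegative integers of size $n^{O(1)}$, independent of the capacities, and every $a_p\ge1$.

Call a linear form $\ell(x)$ *observable* if $\mu\,\ell(x)=B(y,x)$ for all $x$, for some positive integer $\mu$ and integer vector $y$, both of magnitude $n^{O(1)}$.

**Lemma A.2.** *The forms $x_0(i)$, $\rho(i)$, $x_{t+1}(j)$, $\sigma(j)$ and $X_0,\dots,X_{t+1}$ are observable with a common $\mu$.*

*Proof.* No class uses a spare constant. So by (3), pairing the following vectors with a class fact $g'(i',j')$ gives:

| Probe | Vector | Value |
|---|---|---|
| left | $g(i,\bar\jmath)-g(\bar\imath,\bar\jmath)$ | $w_u(g,g')[i=i']$ |
| right | $g(\bar\imath,j)-g(\bar\imath,\bar\jmath)$ | $w_v(g,g')[j=j']$ |
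| pair | $g(i,j)-g(i,\bar\jmath)-g(\bar\imath,j)+g(\bar\imath,\bar\jmath)$ | $w_{uv}(g,g')[i=i'][j=j']$ |

Fix $i\in I$. If $w_u(f_1,f_1)=0$, the left probe with $g=f_1$ gives $w_u(f_1,f_0)x_0(i)$, by (5).

Otherwise $f_0=f_1$. Use $g=f_2$, with the pair probe at $(i,j_i)$ if $t\ge2$ and the right probe at $j_i$ if $t=1$. Only one class fact uses $j_i$, so by (4) we again obtain a positive multiple of $x_0(i)$.

The left probe with $g=f_0$ gives $w_u(f_0,f_0)x_0(i)+w_u(f_0,f_1)\rho(i)$. Hence $\rho(i)$ is observable. The forms $x_{t+1}(j)$ and $\sigma(j)$ are symmetric, and summation gives $X_0,X_1,X_{t+1}$.

For $1\le p<t$, sum the pair probes with $g=f_p$ over $E$. By (4) and (5), the result is a combination of $X_1,\dots,X_{p+1}$ with a positive coefficient on $X_{p+1}$. Induction gives the remaining totals.

There are constantly many elimination stages, and their coefficients do not depend on $i$ or $j$. This gives the size bounds and a common $\mu$. ∎

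### A.3 Encoding constraints in one join size

**Lemma A.3.** *Suppose we are given the capacities, prescribed totals $X_p$, at most one further equation on an integer combination of the forms in Lemma A.2, and an integer $\theta\ge0$. We can construct a database and integers $0\le c^-\le c^+$ such that deleting $x$ leaves between $c^-$ and $c^+$ matches if and only if $x$ satisfies all the equations and $H(x)\ge\theta$. The time is polynomial in $n$ and the magnitudes of the given numbers.*

*Proof.* There are constantly many equations $\ell_r(x)=\beta_r$. Take an integer $\Delta$ larger than every possible $|\ell_r(x)-\beta_r|$. The equations are then jointly equivalent to $\ell(x)=\beta$, where $\ell=\sum_r\Delta^r\ell_r$ and $\beta=\sum_r\Delta^r\beta_r$.

Let $H^*\ge\theta$ be an integer upper bound on $H(x)$. By Lemma A.2, choose an integer vector $y$ with $B(y,x)=(H^*+1)\mu\,\ell(x)$.

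The database contains $N+y(f)$ tuples for *every* fact $f$ over the $n$ constants, where $N$ is chosen below. For $f$ in class $p$, exactly $\kappa_p$ of these are endogenous. All other tuples are exogenous.

A multiplicity vector $z$ has $P(z)=\sum_h\prod_\alpha z(h(\alpha))$ matches. Expand

$$P(N\mathbf 1+z)=\sum_{r=0}^mN^{m-r}P_r(z),\qquad P_r(z)=\sum_h\ \sum_{|A|=r}\ \prod_{\alpha\in A}z(h(\alpha)),$$

where $A$ ranges over sets of atoms. Note that $m\ge2$ and $P_2=H$. The linear form $P_1$ has equal coefficients within each class, so the prescribed totals force a value $P_1(x)=\pi$.

Put $z=y-x$. Since $H(y-x)=H(y)-B(y,x)+H(x)$, the number $c$ of surviving matches satisfies

$$
\frac{c}{N^{m-2}}=K+\underbrace{N\big(\pi-P_1(x)\big)+(H^*+1)\mu\big(\beta-\ell(x)\big)+H(x)}_{F(x)}+\delta(x).
$$

Here $K=N^2P_0+N(P_1(y)-\pi)+H(y)-(H^*+1)\mu\beta$ does not depend on $x$, and $\delta(x)=\sum_{r\ge3}N^{2-r}P_r(y-x)$.

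A polynomially large $N$ ensures that every multiplicity exceeds the capacities, that $K\ge1$, and that for all $x$,

$$|\delta(x)|<\tfrac12,\qquad N>(H^*+1)\mu\,|\beta-\ell(x)|+H^*.$$

If $P_1(x)\ne\pi$, the first term puts the integer $F(x)$ outside $[0,H^*]$. If $P_1(x)=\pi$ and $\ell(x)\ne\beta$, the second term does. Since $\ell(x)=\beta$ implies $P_1(x)=\pi$, we have $F(x)\in[\theta,H^*]$ exactly when $\ell(x)=\beta$ and $H(x)\ge\theta$. Take

$$c^-=\lceil N^{m-2}(K+\theta-\tfrac12)\rceil,\qquad c^+=\lfloor N^{m-2}(K+H^*+\tfrac12)\rfloor. \qquad ∎$$

### A.4 Proof of Theorem 4.2(2)

Membership in NP holds because $Q$ is fixed. By Lemmas A.1 and A.3, it suffices to prove hardness of finding $x$ that satisfies the equations and $H(x)\ge\theta$. Our prescribed totals are nonzero, so the empty deletion fails and $ATE_D>0$.

**(a) NP-hardness.** We ask whether $G$ contains $K_{k,k}$, for $k\ge2$. By adding pendant right vertices, assume all left vertices have the same degree $d$. Put

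$$\lambda=(b_\rho+b_\sigma)k^4,\qquad L=(k+1)\lambda+1.$$

Give class $t$ capacity 1 and every other class capacity $L$. Prescribe

$$X_0=X_{t+1}=kL,\qquad X_p=kdL\ \ (1\le p<t),\qquad X_t=k^2.$$

Every $x$ with these totals satisfies

$$
M_p\le LX_{p+1}\ \ (p<t),\qquad M_t\le LX_t,\qquad S_p\le\kappa_pX_p,\qquad \sum_i\rho(i)^2\le dLX_1\ \ (\text{if }t\ge2). \tag{7}
$$

The terms of (6) not fixed by the totals or covered by (7) are the $\sigma$ term and, if $t=1$, the $\rho$ term. Their sum lies in $[0,\lambda]$. Let $\theta$ be $H_0$ plus the upper bounds in (7), weighted as in (6).

(⇒) Let $I'\times J'$ be a $K_{k,k}$. Delete all endogenous tuples of classes $0,\dots,t-1$ at the vertices of $I'$. Delete those of class $t$ on $I'\times J'$, and those of class $t+1$ at $J'$. The totals are correct and every bound in (7) is attained. Hence $H(x)\ge\theta$.

(⇐) Suppose the totals are correct and $H(x)\ge\theta$. Since $a_p\ge1$, each $M_p$ is within $\lambda$ of its bound. For every edge $e$ this gives

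$$x_{p+1}(e)\big(L-x_p(e)\big)\le\lambda\ \ (p<t),\qquad x_t(e)\big(L-x_{t+1}(e)\big)\le\lambda.$$

Let $e=(i,j)$ have $x_t(e)=1$. Then $x_{t+1}(j)\ge L-\lambda$. By downward induction, $x_p(e)\ge L-\lambda\ge1$ for all $p<t$, so $x_0(i)\ge L-\lambda$.

Since $(k+1)(L-\lambda)>kL$, at most $k$ left vertices and $k$ right vertices have such large entries. They span the $k^2$ distinct edges with $x_t(e)=1$, so they form a $K_{k,k}$.

**(b) W[1]-hardness.** Given a $k$-colored graph, let $I$ and $J$ be copies of its vertex set. Join two copies if they are the same vertex, or are adjacent vertices of different colors. A multicolored clique exists exactly when $G$ has a $K_{k,k}$ using each color once on each side.

Set all capacities to 1. Prescribe $X_0=X_{t+1}=k$ and $X_p=k^2$ for $1\le p\le t$. For each color, require also

$$\sum_ix_0(i)=\sum_jx_{t+1}(j)=1,\qquad \sum_i\rho(i)=\sum_j\sigma(j)=k,$$

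with sums over that color. Given the totals, these $4k$ quantities lie in $[0,k^2]$. They therefore combine into one equation in base $k^2+1$, whose coefficients depend only on $k$.

Under these constraints,

$$S_p=X_p,\qquad M_p\le k^2,\qquad \sum_i\rho(i)^2\le k^3,\qquad \sum_j\sigma(j)^2\le k^3.$$

Let $\theta$ be the value of (6) when all these bounds are attained.

(⇒) Deleting the vertices and edges of a multicolored biclique, in every class, satisfies the constraints and attains all the bounds.

(⇐) If $H(x)\ge\theta$, every $M_p$ equals $k^2$. Classes $1,\dots,t$ then select the same $k^2$ edges. Their endpoints lie among the vertices selected by classes $0$ and $t+1$, one of each color per side. These form a multicolored biclique.

Every repair has size $2k+tk^2$, and the construction takes time $g(k)\,n^{O(1)}$ for a computable $g$. So this is a parameterized reduction. ∎

### A.5 Proof of Theorem 4.4

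**Tractability.** Discard tuples that occur in no match. Each remaining tuple of an atom $\alpha$ determines the values of $\mathrm{cl}(\alpha)$ in every match containing it. Appending these values gives an instance of $Q^+$ with the same units under every deletion. It remains to show that a hierarchical self-join-free query has no inversion.

Order the variables by decreasing number of atoms containing them. The variables shared by two atoms form an initial segment of each atom's variables. Without self-joins, each fact in an inversion determines its atom, so we can read its constants in this order.

The condition on $U_0$ says that $u$ first appears before $v$ does in $f_1$. A meeting in a set containing both preserves this, so it holds in $f_t$. That contradicts the condition on $U_t$.

**Hardness.** If $Q^+$ is not hierarchical, there are atoms $\alpha,\beta,\gamma$ and variables

$$x\in(\mathrm{cl}(\alpha)\cap\mathrm{cl}(\beta))\setminus\mathrm{cl}(\gamma),\qquad y\in(\mathrm{cl}(\gamma)\cap\mathrm{cl}(\beta))\setminus\mathrm{cl}(\alpha).$$

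Call variables adjacent if they share an atom of $Q$. Let $V_x$ be the component of $x$ after removing $\mathrm{cl}(\gamma)$. Let $V_y$ be the component of $y$ after removing $\mathrm{cl}(\alpha)$.

Any dependency $W\to z$ with $z\in V_x$ has $W\cap V_x\ne\emptyset$. Otherwise $W\subseteq\mathrm{cl}(\gamma)$, which would put $z$ in $\mathrm{cl}(\gamma)$. Consequently $\alpha$ and $\beta$ contain variables of $V_x$, while $\gamma$ does not. Symmetrically, $\beta$ and $\gamma$ contain variables of $V_y$, while $\alpha$ does not.

For an edge $(i,j)$ of a bipartite graph, let $h_{ij}(z)$ be a pair. Its first coordinate is $i$ if $z\in V_x$ and $*$ otherwise. Its second is $j$ if $z\in V_y$ and $*$ otherwise. Insert, once each, the images of all atoms under all $h_{ij}$. The previous paragraph shows that the dependencies hold.

By connectivity of $V_x$ and $V_y$, any match uses a single $i$ and a single $j$. The atom $\beta$ forces $(i,j)$ to be an edge. Thus matches correspond to edges, $\alpha$-facts to left vertices, and $\gamma$-facts to right vertices.

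Take a biclique instance $G=(I,J,E)$ with $k\le|I|$ and $k^2\le|E|$. Attach $\Lambda=|E|+1$ pendant edges to each vertex of $I$, and $\Lambda'=\Lambda(|I|+1)$ to each vertex of $J$. Apply the construction, making only the $\alpha$-facts of $I$ and the $\gamma$-facts of $J$ endogenous.

Keeping $I'\subseteq I$ and $J'\subseteq J$ leaves

$$|E\cap(I'\times J')|+\Lambda|I'|+\Lambda'|J'|$$

matches. This equals $k^2+\Lambda k+\Lambda'k$ exactly when $I'\times J'$ is a $K_{k,k}$. Apply Lemma A.1. Its added facts are distinct and preserve the dependencies. ∎

### A.6 Proof of Theorem 4.5

**One atom.** We combine the sorting idea of [4] with a dynamic program over categories, as in [5]. Fix the numbers of treated and control tuples deleted from a stratum. Its contribution $n_z\tau_z$ is minimized by deleting the largest endogenous treated outcomes and the smallest endogenous control outcomes.

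Enumerate these numbers, subject to emptying the stratum or retaining both arms. A dynamic program over the strata then minimizes $\sum_zn_z\tau_z$ for each total number of deletions that leaves a unit.

**At least two atoms.** Reduce from Exact Cover by 3-Sets. For each triple $w$, create a block of tuples whose facts are all of the form $R(w,\dots,w)$, with $T=O=1$. The relation holding $Z$ gets three exogenous tuples, whose $Z$-values are the elements of $w$. Every other relation gets one exogenous tuple.

Choose an atom other than the one supplying $Z$, and add one endogenous tuple to its relation in each block. If that relation holds $Z$, give this tuple a private value $z_w$.

A block contributes $a$ units to each of its three element strata when its endogenous tuple is deleted, and $a'>a$ when it is kept. It contributes 0 units to $z_w$ in the first case and $a''\ge0$ in the second. These numbers depend only on $Q$ and the chosen atoms.

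Add exogenous units to each stratum as in (2). For an element lying in $d$ triples, use $c^-=c^+=da+(a'-a)$. For $z_w$, use $c^-=0$ and $c^+=a''$. Cancel all the constants in (2) with one further stratum of effect $-1$.

The private strata now contribute nothing. If $c_z$ counts the block units in the stratum of element $z$, the numerator of (1) is

$$\sum_z\frac{(c_z-c_z^-)^2}{c_z+1}.$$

It is nonpositive exactly when every element lies in exactly one triple whose endogenous tuple is kept, that is, when those triples form an exact cover. ∎
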